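# Chamfer Norms of Minimal Size: The Price of Integrality on Arbitrary Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A chamfer distance is the optimum of an integer program. It is a norm exactly when the linear programming relaxation has an integer optimal solution for every target point. We determine how many steps such a norm needs to approximate the Euclidean distance with relative error $\varepsilon$, if real weights are allowed. On every lattice of fixed dimension $m\ge2$, the minimum is asymptotic to $c_m\varepsilon^{-(m-1)/2}\ln(1/\varepsilon)$ as $\varepsilon\to0$. The constant is explicit and does not depend on the lattice. We prove the corresponding formula for every target norm whose unit sphere is of class $C^2$ and has positive curvature, and we identify almost all steps of an optimal mask. If half-integer optimal solutions are tolerated, as they are on the generalized BCC lattice, then the logarithm disappears and the minimum has order $\varepsilon^{-(m-1)/2}$.

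**Keywords:** chamfer norms; digital geometry; integer programming; total dual integrality; Hilbert basis; unimodular cover; geometry of numbers

## 1. Introduction

Digital geometry often measures the distance of two grid points by the weight of a cheapest path between them. For a chamfer distance, the path is built from a finite list of weighted steps, called the mask [1]. The work of the distance transform is proportional to the size of the mask. One therefore looks for small masks whose distance is close to the Euclidean one and is a norm [2,3].

Kovács, Nagy, Stomfai, Turgay and Vizvári [4] treated the chamfer distance of the $m$-dimensional body-centered cubic (BCC) lattice as an integer program. Their optimal solutions of the relaxation are integer, except in one case, where they are half-integer and a Gomory cut is needed. Their mask is fixed, so its accuracy is limited. Their analysis suggests two questions about more accurate masks. How many steps does it take to keep the relaxation exact? What is gained by tolerating half-integer solutions? Exactness is equivalent to the norm property. It is also equivalent to total dual integrality, which is governed by Hilbert bases [5,6].

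We answer both questions for every lattice of fixed dimension $m\ge2$, with real weights. Let $\kappa_m$ be the volume of the $m$-dimensional unit ball. As $\varepsilon\to0$, the smallest exact mask with relative error at most $\varepsilon$ from the Euclidean distance has

$$(1+o(1))\,\frac{\kappa_{m-1}\kappa_m}{2^{2m-1}\zeta(m)}\;\varepsilon^{-(m-1)/2}\ln\frac1\varepsilon \tag{1}$$

steps. For another $C^2$ norm of positive curvature, $\kappa_m$ is replaced by a linear invariant of that norm. With half-integer solutions, $O(\varepsilon^{-(m-1)/2})$ steps suffice.

Without integrality, this is the approximation of a convex body by polytopes. There the order $\varepsilon^{-(m-1)/2}$ is classical [7,8], and the asymptotic constant involves the density of the thinnest covering of $\mathbb R^{m-1}$ by balls [9]. No such unknown density appears in (1). Hajdu, Hajdu and Tijdeman [3] determined the best errors of square masks in the plane. Fouard and Malandain [10] constructed three-dimensional chamfer norms from Farey triangulations, and sufficient conditions for the norm property on general lattices are given in [2]. The closest result known to us is due to Mirebeau [11, Proposition 1.4]. His planar unimodular stencils for fast marching satisfy an upper bound with the same kind of logarithm, and he points out the difficulty of extending the construction to three dimensions. We know of no earlier determination even of the order of (1) for $m\ge3$.

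The main external tool is the theorem of Bruns and Gubeladze on unimodular covers [12]. We also borrow three general techniques: the study of a lattice in small caps by flatness and rescaling [13,14], thin additive bases [15], and the usual induction for geometric spanners [16].

Section 2 gives the model, and Section 3 collects the tools. In Section 4, we find the steps that every exact mask must contain. Section 5 describes the lattice near a given direction, and the optimal masks are constructed in Section 6. Half-integer solutions are treated in Section 7. Section 8 concludes the paper.

## 2. Chamfer Masks and Their Integer Programming Model

Let $L\subset\mathbb R^m$ be a lattice of rank $m\ge2$. A *mask* is a finite set $M=-M\subset L\setminus\{0\}$ that generates $L$, together with real weights $w_v=w_{-v}>0$. Its elements are the *steps*. The distance of $b\in L$ from the origin is

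$$d(b)=\min\Big\{\sum_{v\in M}w_vx_v \;:\; \sum_{v\in M}x_vv=b,\ \ x_v\ge0,\ \ x_v\text{ integer}\Big\}. \tag{2}$$

Let $\ell(b)$ be the optimum of the linear programming relaxation. It is the norm on $\mathbb R^m$ with unit ball $\operatorname{conv}\{v/w_v\}$. Basic solutions are rational, so for every $b\in L$ there is a positive integer $q$ with $d(qb)=q\ell(b)$.

The mask is *exact* if $d=\ell$ on $L$. By the last observation, this holds if and only if $d$ is homogeneous, that is, a chamfer norm. The mask is *half-exact* if the relaxation has a half-integer optimal solution for every $b\in L$, that is, if $d(2b)=2\ell(b)$.

The *target norm* $h$ is always assumed to be of class $C^2$ away from the origin, with

$$g_x=\tfrac12\nabla^2(h^2)(x)\quad\text{positive definite for all }x\ne0 .$$

The mask has *error at most* $\varepsilon$ if

$$(1-\varepsilon)h(b)\le d(b)\le(1+\varepsilon)h(b)\qquad\text{for all }b\in L .$$

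In this case, $\ell$ satisfies the same inequalities on $\mathbb R^m$. Let $N(\varepsilon)$ be the least number of steps of an exact mask with error at most $\varepsilon$. Put

$$\Omega(h)=\int_{h(x)\le1}\sqrt{\det g_x}\,dx,\qquad \gamma=\frac{\kappa_{m-1}\Omega(h)}{\zeta(m)} .$$

For the Euclidean norm, $\Omega(h)=\kappa_m$. A linear change of coordinates does not change $\Omega$, so **we assume that $L=\mathbb Z^m$ in all proofs.**

Throughout the paper,

$$\delta=2\sqrt\varepsilon,\qquad T=\frac1{2\delta},$$

and $0<\eta<1/10$ is a fixed parameter. Constants in $O(\cdot)$ and $\asymp$ may depend on $m$, $L$, $h$ and $\eta$. The number $\varepsilon$ is sufficiently small, and the $o(1)$ terms are uniform in all points and vectors.

## 3. Theoretical Bases from Convexity and the Geometry of Numbers

### 3.1. The Target Norm

Let $\Sigma=\{h=1\}$ and $\hat x=x/h(x)$. Besides the Euclidean length $|\cdot|$, we use the mutually dual lengths

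$$|z|_x=\sqrt{z^Tg_xz},\qquad |y|^*_x=\sqrt{y^Tg_x^{-1}y}.$$

They depend only on the direction of $x$. They change by a factor $1+o(1)$ if $\hat x$ moves by $O(\delta)$.

For $a\in\Sigma$, let $p_a=\nabla h(a)=g_aa$. The vectors $p_a$ are precisely the functionals of dual norm one. Taylor's formula for $h^2/2$ shows that $1-p_a\cdot a'\asymp|a'-a|^2$ for $a,a'\in\Sigma$, and that

$$1-p_a\cdot a'=\big(\tfrac12+o(1)\big)|a'-a|_a^2\qquad\text{if }|a'-a|=O(\delta). \tag{3}$$

For $y\ne0$, the signed angular distance of $x$ from the hyperplane $y^\perp$ is measured by

$$\theta_y(x)=\frac{y\cdot x}{h(x)\,|y|_x^*}.$$

If $a,a'\in\Sigma$ and $|a'-a|=O(\delta)$, then the Cauchy–Schwarz inequality gives

$$\theta_y(a')=(1+o(1))\big(\theta_y(a)+\xi\big)\quad\text{for some }\xi\text{ with }|\xi|\le|a'-a|_a. \tag{4}$$

**Lemma 1.** *Let $\lambda$ be a norm with $(1-\varepsilon)h\le\lambda\le(1+\varepsilon)h$, and let $p\cdot x\le\lambda(x)$ for all $x$. If equality holds for two nonzero vectors $x$ and $x'$, then $|\hat x'-\hat x|_x\le(2+o(1))\delta$.*

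**Proof.** Write $p=cp_a$ with $a\in\Sigma$ and $c>0$. Then $c=p\cdot a\le1+\varepsilon$, and hence
$$p_a\cdot\hat x\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-\frac{\delta^2}2 .$$
By (3), $|\hat x-a|_a\le(1+o(1))\delta$. The same holds for $x'$. $\square$

### 3.2. Short Bases

We use Minkowski's theorems and the following standard facts on a lattice $\Lambda$ of rank $n\le m$; see [17].

- If $\Lambda$ has $n$ independent vectors of length $O(r)$, then its Voronoi cell has diameter $O(r)$. Consequently, a ball of radius $O(r)$ contains $O(r^n/\det\Lambda)$ points of any translate of $\Lambda$.
- If all nonzero vectors of the dual lattice have length at least $t$, then $\Lambda$ has a basis of vectors of length $O(1/t)$. This is the transference theorem.
- If $y_1,\dots,y_k$ form a basis of the integer points of their span, then the integer vectors orthogonal to them form a lattice of determinant $|y_1\wedge\dots\wedge y_k|$.

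### 3.3. Unimodular Covers

A *unimodular cover* of a cone $C$ is a finite family of cones with union $C$, each generated by a basis of $\mathbb Z^m$. The members of these bases are the *generators* of the cover.

**Lemma 2.** *Let $v_1,\dots,v_m\in\mathbb Z^m$ and $\mu=|\det(v_1,\dots,v_m)|>0$. The cone of these vectors has a unimodular cover with $O(\mu)$ generators.*

**Proof.** By Bruns and Gubeladze [12, Theorem 1.3], there is a unimodular cover with all generators in $c\cdot\operatorname{conv}(0,v_1,\dots,v_m)$, where $c$ depends only on $m$. This simplex meets each of the $\mu$ cosets of $\mathbb Zv_1+\dots+\mathbb Zv_m$ in at most $(c+1)^m$ points. $\square$

## 4. The Steps That No Exact Mask Can Omit

For a primitive vector $y\in\mathbb Z^m$ and $X>0$, let

$$F_y(X)=\{v\in\mathbb Z^m:\ y\cdot v=1,\ \ h(v)\,|y|_v^*\le X\},\qquad F(X)=\bigcup_yF_y(X).$$

The inequality in this definition says that $\theta_y(v)\ge1/X$. On a general lattice, $y$ runs over the primitive vectors of the dual lattice.

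**Lemma 3.** *For sufficiently small $\varepsilon$, every exact mask with error at most $\varepsilon$ contains $F((1-\eta)T)$.*

**Proof.** Let $v\in F_y((1-\eta)T)$, and let $v=v_1+\dots+v_k$ be a shortest path. Choose $p$ with $p\cdot x\le\ell(x)$ for all $x$ and $p\cdot v=\ell(v)$. We have $p\cdot v_i\le\ell(v_i)\le w_{v_i}$. By exactness, the sums of the two sides are equal, so $p\cdot v_i=\ell(v_i)$ for each $i$.

Since $\theta_y(v)\ge2\delta/(1-\eta)$, Lemma 1 and (4) give $\theta_y(v_i)>0$. Thus the numbers $y\cdot v_i$ are positive integers with sum $1$, and $k=1$. $\square$

It remains to count these steps.

**Lemma 4.** *Let $m\ge3$, $0\ne y\in\mathbb Z^m$ and $s\ge|y|$. The sum of $1/|y\wedge z|$ over the integer vectors $z$ that are independent of $y$ and satisfy $|z|\le s$ is $O(s^{m-1}/|y|)$.*

**Proof.** For $1\le r\le2s$, only $O(sr^{m-1})$ of these vectors are within distance $r$ of the line $\mathbb Ry$. Those at distance between $r/2$ and $r$ contribute $O(sr^{m-2}/|y|)$, and we sum this over the powers of two. Each of the $O(s)$ vectors within distance $1$ contributes at most $1$, and $s\le s^{m-1}/|y|$. $\square$

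**Lemma 5.** *If $X\to\infty$ and $X^{1/m}/\ln X\le Y=O(X^{1/m})$, then*

$$\sum_{y\text{ primitive},\ |y|\le Y}|F_y(X)|=(\gamma+o(1))X^{m-1}\ln X .$$

**Proof.** Let $S$ be the Euclidean unit sphere. For $e\in S$, put
$$\phi_e(x)=h(x)|e|_x^*,\qquad f(e)=\operatorname{vol}_{m-1}\{x\in e^\perp:\phi_e(x)\le1\},$$
with $\phi_e(0)=0$. The functions $\phi_e$ are homogeneous, comparable to $|x|$, and equicontinuous on bounded sets.

The lattice $\mathbb Z^m\cap y^\perp$ has determinant $|y|$. It contains $m-1$ independent vectors of length at most $|y|$, each with at most two nonzero coordinates. Put $e=y/|y|$, and multiply the integer solutions of $y\cdot v=1$ by $|y|/X$. The resulting points lie at distance $1/X$ from $e^\perp$. Their Voronoi cells have volume $|y|^m/X^{m-1}$ and diameter $O(|y|^2/X)$. The set $F_y(X)$ corresponds to the points with $\phi_e\le1$. Comparing volumes gives

$$|F_y(X)|=(1+o(1))\,f(e)\,X^{m-1}|y|^{-m}$$

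uniformly for $|y|\le X^{1/m}/\ln X$. For the remaining $y$, we still have $|y|^2=O(X)$, so $|F_y(X)|=O(X^{m-1}|y|^{-m})$. These $y$ contribute $O(X^{m-1}\ln\ln X)$.

The primitive vectors have density $1/\zeta(m)$ and equidistributed directions, and $f$ is continuous. By partial summation, the sum in the lemma is asymptotic to
$$\frac{X^{m-1}\ln X}{m\,\zeta(m)}\int_Sf(e)\,de .$$
Write $f$ in polar coordinates. The measure on the orthonormal pairs $(e,u)$ is symmetric in $e$ and $u$, so

$$\int_Sf=\frac1{m-1}\int_S\int_{S\cap e^\perp}\big(h(u)|e|_u^*\big)^{1-m}du\,de=\int_Sh(u)^{1-m}\operatorname{vol}_{m-1}\{y\in u^\perp:|y|_u^*\le1\}\,du .$$

The form $g_u^{-1}$ restricted to $u^\perp$ has determinant $u^Tg_uu/\det g_u=h(u)^2/\det g_u$. Hence the last volume is $\kappa_{m-1}\sqrt{\det g_u}/h(u)$, and $\int_Sf=m\kappa_{m-1}\Omega(h)$. $\square$

**Theorem 1.** *As $X\to\infty$, we have $|F(X)|\ge(\gamma-o(1))X^{m-1}\ln X$. Consequently, $N(\varepsilon)\ge(\gamma-o(1))T^{m-1}\ln T$.*

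**Proof.** Order the primitive vectors with $|y|\le Y=X^{1/m}/\ln X$ by length. We claim that only $O(X^{m-2})$ elements of $F_y(X)$ belong to an earlier set $F_{y'}(X)$. Such an element $v$ is orthogonal to $y'-y$, and hence to a primitive vector $z$ with $|z|\le2|y|$.

**Case 1.** $m=2$. Both $v$ and $z$ are primitive, so $|v|=|z|\le2|y|$. The integer points of the line $y\cdot v=1$ have spacing $|y|$, so there are $O(1)$ such $v$.

**Case 2.** $m\ge3$. If $\alpha y+\beta z$ is an integer vector, then multiplication by $v$ shows that $\alpha$ is an integer, and therefore so is $\beta$. Thus $y,z$ is a basis of the integer points of its span. For fixed $z$, the possible $v$ lie in a translate of a lattice of rank $m-2$ and determinant $|y\wedge z|$.

By Cramer's rule, this lattice has $m-2$ independent vectors of length $O(|y|^2)=O(X/|y|)$. Also $|v|=O(X/|y|)$. Hence there are $O\big((X/|y|)^{m-2}/|y\wedge z|\big)$ possible $v$. Summing over $z$ by Lemma 4 proves the claim.

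The total overcount in Lemma 5 is therefore $O(Y^mX^{m-2})=O(X^{m-1})$. This proves the first statement. The second follows from Lemma 3, as $\eta$ can be arbitrarily small. $\square$

## 5. The Lattice Near a Given Direction

For $a\in\Sigma$, let $u=a/|a|$, and let $x_\perp$ be the component of $x$ orthogonal to $u$. The map

$$D_ax=\delta^{-1/m}\big(\delta\,(x\cdot u)\,u+x_\perp\big)$$

is symmetric and has determinant $1$. It opens a cone of angle $\delta$ around $a$ to a cone of constant angle. We have $|D_a^{-1}y|\asymp\delta^{1/m}(|y|+|y\cdot u|/\delta)$. From this and from duality,

$$|D_{a'}^{-1}y|\asymp|D_a^{-1}y|\quad\text{and}\quad|D_{a'}x|\asymp|D_ax|\qquad\text{if }|a'-a|=O(\delta). \tag{5}$$

Let $t_1=t_1(a)$ and $t_2=t_2(a)$ be the first two successive minima of $D_a^{-1}\mathbb Z^m$. Choose $y_a\in\mathbb Z^m$ with $|D_a^{-1}y_a|=t_1$, $y_a\cdot a\ge0$ and $y_{-a}=-y_a$. This vector is primitive, and by Minkowski's theorem

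$$\delta^{1/m}\le\delta^{1/m}|y_a|\le t_1=O(1). \tag{6}$$

The error terms of the construction will be measured by

$$E(a)=\frac1{t_1^{m-1}t_2}.$$

**Lemma 6.** *The lattice $D_a\mathbb Z^m$ has a basis of vectors of length $O(1/t_1)$, and $D_a(\mathbb Z^m\cap y_a^\perp)$ has a basis of vectors of length $O(1/t_2)$.*

*If $a'\in\Sigma$ and $|a'-a|_a\le\delta$, then there is a nonzero $v\in\mathbb Z^m$ with $|\hat v-a'|_a\le\eta\delta/2$ and $|D_av|=O(1/t_1)$. If also $y_a\cdot a'=0$, then $|D_av|=O(1/t_2)$ can be achieved.*

**Proof.** The dual of the first lattice is $D_a^{-1}\mathbb Z^m$. The dual of the second is the orthogonal projection of $D_a^{-1}\mathbb Z^m$ along $D_a^{-1}y_a$. A nonzero projected vector of length $t$ has a lift of squared length at most $t^2+t_1^2/4$. This lift has length at least $t_2$, so $t\ge t_2\sqrt3/2$. Transference gives both bases.

Use the first lattice in general, and the second if $y_a\cdot a'=0$. Let $r$ be its covering radius. Take the positive multiple $x$ of $a'$ with $|D_ax|=Kr$, and an integer vector $v$ with $|D_a(v-x)|\le r$. By (5), $|D_{a'}(v-x)|=O(1/K)|D_{a'}x|$. Thus the components of $v-x$ parallel and orthogonal to $x$ are $O(|x|/K)$ and $O(\delta|x|/K)$, respectively. A sufficiently large constant $K$ gives the statement. $\square$

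Fix a maximal symmetric subset $\mathcal A\subset\Sigma$ whose points are at least $c\eta\delta$ apart. Here $c$ is so small that every $a_0\in\Sigma$ satisfies $|a-a_0|_{a_0}\le\eta\delta$ for some $a\in\mathcal A$. Then $|\mathcal A|=O(T^{m-1})$, and a ball of radius $O(\delta)$ contains $O(1)$ points of $\mathcal A$.

Call $a$ *remote* if $\delta^{1/m}|y_a|\le t_1^{3/2}$. Only the first sum of the next lemma is needed in Section 6. The other three are used in Section 7.

**Lemma 7.** *Each of the sums*

$$\sum_{a\in\mathcal A}E(a),\qquad\sum_{a\in\mathcal A}t_1^{-1/2}E(a),\qquad\sum_{a\in\mathcal A}t_1^{-2m/3},\qquad\sum_{a\in\mathcal A\text{ remote}}t_1^{-m}$$

*is $O(T^{m-1})$.*

**Proof.** We first show that, for $s_0>0$ and $0<s\le s'$,

$$\#\{a\in\mathcal A:\ t_1\le s,\ \delta^{1/m}|y_a|\le s_0\}=O(T^{m-1}s\,s_0^{m-1}), \tag{7}$$

$$\#\{a\in\mathcal A:\ t_1\le s,\ t_2\le s'\}=O(T^{m-1}(ss')^m). \tag{8}$$

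Around the directions of $\mathcal A$, choose disjoint sectors of the Euclidean unit ball, of angle $\asymp\delta$ and volume $\asymp\delta^{m-1}$. Let $U_0,U,U'$ be $\delta^{-1/m}$ times $s_0,s,s'$. If $|D_a^{-1}y|\le s$, then $|y|\le U$ and the sector of $a$ lies in a slab $|y\cdot x|=O(\delta U)$. Inside the ball, this slab has volume $O(\delta U/|y|)$. The sum over $0<|y|\le U_0$ is $O(\delta UU_0^{m-1})=O(ss_0^{m-1})$, which proves (7).

In (8), the sector lies in two slabs that belong to independent vectors with $|y|\le U$ and $|y'|\le U'$. Inside the ball, their intersection has volume $O(\delta^2UU'/|y\wedge y'|)$. If $m\ge3$, then Lemma 4 bounds the sum of these volumes by $O(\delta^2(UU')^m)=O((ss')^m)$. If $m=2$, then $t_1t_2\ge1$ by Hadamard's inequality, so (8) follows from $|\mathcal A|=O(T)$.

Now group the points by $t_1\in(s/2,s]$ and $t_2\in(s'/2,s']$, where $s\le s'$ are integer powers of two and $s=O(1)$. By (6), (7) with $s_0=s$, and (8), a group has $O(T^{m-1}s^m\min(1,s'^m))$ members. The second sum is therefore at most a constant times

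$$T^{m-1}\sum_ss^{1/2}\sum_{s'}\min(1/s',s'^{\,m-1})=O(T^{m-1}).$$

This also bounds the first sum, since $t_1=O(1)$. For the last two sums, group by $t_1$ only and use (7) with $s_0=s$ and $s_0=s^{3/2}$, respectively. The resulting series $\sum_ss^{m/3}$ and $\sum_ss^{(m-1)/2}$ are bounded. $\square$

## 6. The Optimal Exact Masks

We first choose the unit ball of the chamfer norm. Its vertices are arranged so that each of them either comes from a short lattice vector, or is at angular distance at least about $2\delta$ from the hyperplane $y_a^\perp$. The number $2\delta$ is the threshold of Lemma 3.

**Lemma 8.** *There are nonzero integer vectors $v_a$, $a\in\mathcal A$, such that $v_{-a}=-v_a$,*

$$|\hat v_a-a|_a\le\big(1-\tfrac52\eta+o(1)\big)\delta,\qquad|D_av_a|=O(1/t_1),$$

*and each $v_a$ is of one of the following two kinds:*

- *short: $|D_av_a|=O(1/t_2)$;*
- *distant: $\theta_{y_a}(v_a)\ge(2-7\eta)\delta$.*

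**Proof.** It suffices to treat one point of each pair $\pm a$. Put $y=y_a$, $\theta=\theta_y(a)\ge0$ and $\beta=(2-6\eta)\delta$. If $\theta\ge\beta$, let $a'=a$. Otherwise, let $\tau$ be an element of $\{0,\beta\}$ nearest to $\theta$, and put

$$n=\frac{g_a^{-1}y}{|y|_a^*},\qquad x=a+(\tau-\theta)n,\qquad a'=\hat x .$$

Here $|n|_a=1$, $p_a\cdot n=\theta$ and $y\cdot x=\tau|y|_a^*$. It follows that $h(x)=1+O(\delta^2)$, and hence
$$|a'-a|_a\le(1-3\eta+o(1))\delta,\qquad\theta_y(a')=(1+o(1))\tau .$$
Let $v_a$ be the vector given by Lemma 6 for $a'$. It is short if $\tau=0$. In the other cases it is distant by (4). $\square$

Let $Q=\operatorname{conv}\{\hat v_a:a\in\mathcal A\}$. For every $a_0\in\Sigma$, there is an $a$ with $|\hat v_a-a_0|_{a_0}\le(1-\eta)\delta$. By (3),
$$\max_{x\in Q}\,p_{a_0}\cdot x\ge1-2(1-\eta)\varepsilon\ge\frac{1-\varepsilon}{1+\varepsilon}.$$
Thus $Q$ lies between the $h$-balls of radii $(1-\varepsilon)/(1+\varepsilon)$ and $1$. The norm $\lambda$ with unit ball $Q/(1-\varepsilon)$ satisfies

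$$(1-\varepsilon)h\le\lambda\le(1+\varepsilon)h. \tag{9}$$

All masks below contain the vectors $v_a$ and have weights $w_v=\lambda(v)$. Their relaxation is therefore $\ell=\lambda$.

Triangulate the facets of $Q$ without new vertices, and let $\mathcal C$ be the family of cones over the simplices. These cones cover $\mathbb R^m$, and $\lambda$ is linear on each of them. Write $C\in\mathcal C$ as $\operatorname{cone}(v_{a_1},\dots,v_{a_m})$, and call $a=a_1$ its *base point*.

By Lemmas 1 and 8, all $a_i$, and all $\hat x$ with $0\ne x\in C$, are within distance $O(\delta)$ of $a$. Hence each point is the base point of $O(1)$ cones. By (5), $t_j(a_i)\asymp t_j(a)$ for $j=1,2$. Together with Hadamard's inequality, this gives

$$|D_av_{a_i}|=O(1/t_1),\qquad\mu(C):=|\det(v_{a_1},\dots,v_{a_m})|=O(t_1^{-m}). \tag{10}$$

Applying Lemma 2 to every cone would give the right order of magnitude. The exact constant needs the following refinement.

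**Lemma 9.** *Let $v_1,\dots,v_m$ be independent integer vectors with $|D_av_i|=O(1/t_1)$ and $y_a\cdot v_i>0$. Their cone has a unimodular cover in which all but $O(E(a))$ generators satisfy $y_a\cdot v=1$.*

**Proof.** Lengths and volumes are measured after applying $D_a$. The hyperplane $H=\{x:y_a\cdot x=1\}$ is at distance $1/t_1$ from the origin. The numbers $y_a\cdot v_i$ are bounded positive integers. The cone meets $H$ in a simplex $\Delta$ of diameter $O(1/t_1)$.

By Lemma 6, $H$ is tiled by lattice parallelepipeds of diameter at most $r=O(1/t_2)$, each spanned by a basis of $\mathbb Z^m\cap y_a^\perp$. The standard triangulation of the cube divides them into *small simplices*. The vertices of each small simplex form a basis of $\mathbb Z^m$.

Let $\Delta_\rho$ be the convex set of points of $\Delta$ at distance at least $\rho$ from its relative boundary. Let $P$ be the convex hull of the lattice points of $\Delta_r$. Then $\Delta_{2r}\subset P\subset\Delta_r$. The small simplices that meet $P$ lie in $\Delta$. Their cones cover the cone over $P$, with all generators in $H$.

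Suppose that $\dim P=m-1$. Lift the vertices of $P$ to height $0$ and those of $\Delta$ to height $1$. The lower convex hull gives a subdivision of $\Delta$ in which $P$ is a cell. Triangulate the other cells without new vertices. If $P$ is empty or has smaller dimension, take the single simplex $\Delta$ instead. In both cases, the simplices obtained cover the rest of $\Delta$, and their total volume is at most

$$\operatorname{vol}_{m-1}(\Delta\setminus\Delta_{2r})\le2r\operatorname{vol}_{m-2}(\partial\Delta)=O(t_2^{-1}t_1^{2-m}).$$

The vertices of a simplex of volume $V$ in $H$ have determinant $\pm(m-1)!\,V/t_1$. Each of our vertices becomes a lattice vector after multiplication by a bounded positive integer. Hence the cones over these simplices are generated by lattice vectors whose absolute determinants have sum $O(E(a))$. Apply Lemma 2 to each of these cones. $\square$

**Theorem 2.** *Let $L$ be a lattice of rank $m\ge2$, and let $h$ be a norm of class $C^2$ away from the origin with positive definite $g_x$. As $\varepsilon\to0$,*

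$$N(\varepsilon)=(1+o(1))\,\frac{\kappa_{m-1}\,\Omega(h)}{2^{2m-1}\zeta(m)}\;\varepsilon^{-(m-1)/2}\ln\frac1\varepsilon. \tag{11}$$

*This asymptotic size is attained by masks whose relaxation has, for every target point, an optimal basis that is a basis of $L$.*

**Proof.** The right-hand side of (11) is $(\gamma+o(1))T^{m-1}\ln T$, so Theorem 1 is the lower bound. For the upper bound, we choose a unimodular cover of each $C\in\mathcal C$. Let $a$ be the base point of $C$, and put $y=y_a$.

**Case 1.** Some $v_{a_i}$ is short. Then (5), (10) and Hadamard's inequality give $\mu(C)=O(E(a))$. Use the cover of Lemma 2.

**Case 2.** Some $y_{a_i}$ differs from $\pm y$. The two vectors are primitive, so they are independent. By (5), $t_2\le|D_a^{-1}y_{a_i}|=O(t_1)$. Again $\mu(C)=O(E(a))$, and we use Lemma 2.

**Case 3.** Neither of the above holds. Then $|\theta_y(v_{a_i})|\ge(2-7\eta)\delta>\delta$ for all $i$, and $\theta_y(v_{a_1})$ is positive. Lemma 1 and (4) give $\theta_y(v_{a_i})>-\delta$. Therefore all these numbers are positive, and we use the cover of Lemma 9.

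Call the generators with $y\cdot v=1$ in Case 3 *layer generators*. If $0\ne x=\sum c_iv_{a_i}$ with $c_i\ge0$, then

$$y\cdot x\ge(2-7\eta)\delta\sum_ic_i\,h(v_{a_i})\,|y|^*_{v_{a_i}}\ge(2-8\eta)\delta\,h(x)\,|y|_x^* .$$

Hence the layer generators of $C$ belong to $F_y(T')$, where $T'=T/(1-4\eta)$. By (6), $|y|=O(T^{1/m})$. Lemma 5 shows that there are at most $(\gamma+o(1))T'^{\,m-1}\ln T'$ distinct layer generators in all. By Lemma 7, the other generators number $O(T^{m-1})$.

Let $M$ consist of all generators, their negatives, and the vectors $v_a$. Since $-F_y(T')=F_{-y}(T')$, the negatives of the layer generators are already included in the above count. Thus

$$|M|\le(1-4\eta)^{1-m}(\gamma+o(1))\,T^{m-1}\ln T .$$

Every $b\in\mathbb Z^m$ is a non-negative integer combination of a lattice basis contained in $M\cap C$ for some $C\in\mathcal C$. This path has weight $\lambda(b)=\ell(b)$. The linear function that equals $\lambda$ on $C$ is dual feasible, so the basis is optimal. Hence $M$ is exact, and its error is at most $\varepsilon$ by (9). Finally, let $\eta$ tend to zero sufficiently slowly. $\square$

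Table 1 lists the constant for the Euclidean norm. It is the same on the cubic, FCC and BCC lattices, and on all others.

**Table 1.** The constant $c_m$ in (1).

| $m$ | $c_m$ | Approximate value |
|---|---|---|
| 2 | $3/(2\pi)$ | 0.477 |
| 3 | $\pi^2/(24\zeta(3))$ | 0.342 |
| 4 | $15/(32\pi)$ | 0.149 |

**Corollary 1.** *Under the assumptions of Theorem 2, let $M_\varepsilon$ be exact masks with error at most $\varepsilon$ and with $(1+o(1))N(\varepsilon)$ steps. Then the symmetric difference of $M_\varepsilon$ and $F(1/(4\sqrt\varepsilon))$ has $o(N(\varepsilon))$ elements.*

**Proof.** Both $M_\varepsilon$ and $F(T)$ contain $F((1-\eta)T)$. Lemma 3, applied with error $(1-\eta)^2\varepsilon$, also gives $|F(T)|\le N((1-\eta)^2\varepsilon)$. Apply Theorems 1 and 2, and let $\eta\to0$. $\square$

## 7. The Case of Half-Integer Solutions

The logarithm in (11) comes from the layer generators. We show that most of them can be omitted if half-integer solutions are accepted. Lemma 10 provides these solutions, and Lemma 11 keeps the integer distance accurate.

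**Lemma 10.** *Let $C$ be the cone of $v_1,\dots,v_m\in\mathbb Z^m$, where $\mu=|\det(v_1,\dots,v_m)|>0$. There is a set of $O(\mu^{2/3})$ integer vectors of $C$ whose non-negative integer combinations include $2b$ for every $b\in C\cap\mathbb Z^m$.*

**Proof.** We use coordinates with respect to $v_1,\dots,v_m$, and we put these vectors into the set. It remains to treat the lattice points with coordinates in $[0,1)$. Their coordinates are multiples of $1/\mu$. Classify each coordinate by membership in $\{0\}$ or in an interval $[\alpha,4\alpha/3)$, where $\alpha=(4/3)^j/\mu<1$ and $j\ge0$. This divides the points into $O(\ln^m(2\mu))$ classes.

Fix a class and a point $b_0$ in it. Let $W$ be the box centered at the origin with half-sides $\alpha_i/3$, where $\alpha_i=0$ for a zero coordinate. Let $Z$ and $Z'$ be the sets of lattice points of $W$ and $3W$. The class lies in $b_0+Z$, and $b_0+Z'\subset C$. Counting by cosets gives $|Z|\le\mu$ and $|Z'|\le2^m\mu$.

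Put $k=\lceil\sqrt\mu\,\rceil$. If $|Z|\le k$, add $b_0+Z$ to the set. Otherwise, fix $Z_1\subset Z$ of size $k$. Form $Z_2$ by choosing each element of $Z'$ independently with probability $\min(1,\ln(2\mu)/k)$. For $z\in Z$, the set $2z-Z_1\subset Z'$ misses $Z_2$ with probability at most $1/(2\mu)$.

Add $b_0+Z_1$, $b_0+Z_2$, and $b_0+z$ for every $z$ for which this miss occurs. For any other $z$, we have
$$2(b_0+z)=(b_0+z_1)+(b_0+z_2)\qquad\text{with }z_1\in Z_1,\ z_2\in Z_2 .$$
The expected number of added vectors is $O(\sqrt\mu\ln(2\mu))$, so some choice achieves this bound. The total over all classes is $O(\sqrt\mu\ln^{m+1}(2\mu))=O(\mu^{2/3})$. $\square$

**Lemma 11.** *Let $C\in\mathcal C$ belong to Case 3 of the proof of Theorem 2, and suppose that its base point $a$ is not remote. There is a set $B$ of $O(t_1^{-1/2}E(a))$ integer vectors such that every layer generator $x$ of $C$ can be written as $x=v+z$ with*

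$$v\in B,\qquad h(z)\le h(x)/3,\qquad h(v)+h(z)\le(1+O(\varepsilon))h(x).$$

**Proof.** Put $y=y_a$ and $u=a/|a|$. The vector $D_a^{-1}y$ has length $t_1$. Since $a$ is not remote, (6) shows that its component orthogonal to $u$ has length at least
$$\delta^{1/m}|y|-\delta t_1\ge t_1^{3/2}/2 .$$
Hence the projection of $u$ onto the hyperplane $D_a(y^\perp)$ has length at least $t_1^{1/2}/2$. By Lemma 6, the lattice in this hyperplane has covering radius $r=O(1/t_2)$. Go a distance $r+2/t_2$ from the origin in the direction of the projection, and take a nearest lattice point. This gives $z_0\in\mathbb Z^m\cap y^\perp$ with

$$|D_az_0|=O(1/t_2),\qquad D_az_0\cdot u\ge t_1^{1/2}/t_2 .$$

The Hessian of $h$ is bounded on $u+u^\perp$. By Taylor's formula and homogeneity, every vector $q$ with $q\cdot u>0$ satisfies

$$h(q)-p_a\cdot q=O\!\left(\frac{|q_\perp|^2}{q\cdot u}\right)=O\!\left(\delta^{1+1/m}\,\frac{|D_aq|^2}{D_aq\cdot u}\right). \tag{12}$$

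Let $x$ be a layer generator. From $y\cdot x=1$ and (10), we obtain $|D_ax|\asymp1/t_1$. Since $|\hat x-a|=O(\delta)$, also $D_ax\cdot u\asymp1/t_1$ and $h(x)\asymp\delta^{1/m-1}/t_1$.

Put $J=\lceil c\,t_2t_1^{-1/2}\rceil$, where $c>0$ is a small constant. For $0\le j<J$, let $z=jz_0$ and $v=x-z$. Then $|D_az|=O(c/t_1)$. If $c$ is small enough, it follows that $h(z)\le h(x)/3$ and $D_av\cdot u\asymp|D_av|\asymp1/t_1$. By (12), both $h(v)-p_a\cdot v$ and $h(z)-p_a\cdot z$ are
$$O(\delta^{1+1/m}/t_1)=O(\varepsilon h(x)).$$
As $p_a\cdot x\le h(x)$, the required inequalities hold for every such $j$.

All these vectors $v$ lie in a set $|D_av|=O(1/t_1)$, which contains $O(t_1^{-m})$ lattice points by Lemma 6. Color each coset of $\mathbb Zz_0$ cyclically with $J$ colors, and let $B$ be the rarest color class in this set. For every $x$, one of the vectors $x-jz_0$ is in $B$. Moreover, $|B|=O(t_1^{-m}/J)=O(t_1^{-1/2}E(a))$. $\square$

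**Theorem 3.** *Under the assumptions of Theorem 2, there are constants $c,c'>0$ such that, for sufficiently small $\varepsilon$:*

1. *Every mask with error at most $\varepsilon$ has at least $c\,\varepsilon^{-(m-1)/2}$ steps.*
2. *Some half-exact mask with error at most $\varepsilon$ has at most $c'\varepsilon^{-(m-1)/2}$ steps.*

**Proof.** The first statement is the classical covering bound. Let $a\in\Sigma$. The unit ball of $\ell$ contains $a/(1+\varepsilon)$, so some step satisfies $p_a\cdot v\ge w_v/(1+\varepsilon)$. As $w_v\ge(1-\varepsilon)h(v)$, we obtain $|\hat v-a|=O(\delta)$. The sphere $\Sigma$ is thus covered by $|M|$ balls of radius $O(\delta)$, which gives the bound.

For the second statement, carry out the construction of Section 6 with $\eta=1/20$. Let $M'$ consist of the nonzero vectors in the following list, together with their negatives:

- the vectors $v_a$, and all generators that are not layer generators;
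- the layer generators of the cones with remote base point;
- the sets of Lemma 10, for all $C\in\mathcal C$;
- the sets of Lemma 11.

The layer generators of $C$ lie in $\operatorname{conv}(0,v_{a_1},\dots,v_{a_m})$, so there are $O(\mu(C))=O(t_1^{-m})$ of them. By (10) and Lemma 7, $|M'|=O(T^{m-1})$. With the weights $\lambda(v)$, the relaxation is $\lambda$. Lemma 10 provides a half-integer optimal solution for every target point.

Let $d'$ be the integer optimum for $M'$. By Lemma 11 and (9), there is a constant $K$ such that every generator $x\notin M'$ can be written as $x=v+z$ with

$$v\in M',\qquad\lambda(z)\le\lambda(x)/2,\qquad\lambda(v)+\lambda(z)\le(1+K\varepsilon)\lambda(x).$$

We prove that $d'(b)\le(1+2K\varepsilon)\lambda(b)$ by induction on $\lambda(b)$. The case $b=0$ is trivial. A nonzero $b$ is a sum of generators whose $\lambda$-values add up to $\lambda(b)$. If the sum has at least two terms, apply the induction hypothesis to each of them. If $b\in M'$, there is nothing to prove. Otherwise, $b=v+z$ as above, and

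$$d'(b)\le\lambda(v)+(1+2K\varepsilon)\lambda(z)\le(1+K\varepsilon)\lambda(b)+K\varepsilon\lambda(b).$$

This completes the induction, and it also shows that $M'$ generates the lattice. Since $d'\ge\lambda$, the error of $M'$ is $O(\varepsilon)$. It remains to replace $\varepsilon$ by a small constant multiple of it. $\square$

## 8. Conclusions

For a fixed lattice and a $C^2$ target norm of positive curvature, Theorem 2 gives the asymptotic size of the smallest chamfer norm of prescribed accuracy. In the Euclidean case, Corollary 1 describes the optimal masks up to a negligible fraction of their steps. They consist of the vectors $v$ for which some vector $y$ of the dual lattice satisfies $y\cdot v=1$ and $|y||v|\le1/(4\sqrt\varepsilon)$. By Theorem 3, exactness costs a factor of order $\ln(1/\varepsilon)$, whereas half-exactness, which occurs on the BCC lattice in [4], costs only a constant factor.

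Two questions are not settled here. The cones of our optimal bases may overlap, and we do not know whether (11) can be attained by a regular unimodular triangulation in every dimension. We also give no bound on the number of Gomory cuts needed for the masks of Theorem 3.

## References

1. Borgefors, G. Distance transformations in digital images. *Comput. Vision Graph. Image Process.* **1986**, *34*, 344–371.
2. Fouard, C.; Strand, R.; Borgefors, G. Weighted distance transforms generalized to modules and their computation on point lattices. *Pattern Recognit.* **2007**, *40*, 2453–2474.
3. Hajdu, A.; Hajdu, L.; Tijdeman, R. Approximation of the Euclidean distance by chamfer distances. *Acta Cybern.* **2012**, *20*, 399–417.
4. Kovács, G.; Nagy, B.; Stomfai, G.; Turgay, N.D.; Vizvári, B. Discrete optimization: The case of generalized BCC lattice. *Mathematics* **2021**, *9*, 208.
5. Giles, F.R.; Pulleyblank, W.R. Total dual integrality and integer polyhedra. *Linear Algebra Appl.* **1979**, *25*, 191–196.
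6. Schrijver, A. On total dual integrality. *Linear Algebra Appl.* **1981**, *38*, 27–32.
7. Dudley, R.M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **1974**, *10*, 227–236.
8. Bronshtein, E.M.; Ivanov, L.D. The approximation of convex sets by polyhedra. *Sib. Math. J.* **1975**, *16*, 852–853.
9. Gruber, P.M. Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.* **1993**, *5*, 281–297.
10. Fouard, C.; Malandain, G. 3-D chamfer distances and norms in anisotropic grids. *Image Vis. Comput.* **2005**, *23*, 143–158.
11. Mirebeau, J.-M. Efficient fast marching with Finsler metrics. *Numer. Math.* **2014**, *126*, 515–557. Numbering follows arXiv:1208.1430.
12. Bruns, W.; Gubeladze, J. Unimodular covers of multiples of polytopes. *Doc. Math.* **2002**, *7*, 463–480.
13. Bárány, I.; Larman, D.G. The convex hull of the integer points in a large ball. *Math. Ann.* **1998**, *312*, 167–181.
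14. Marklof, J.; Strömbergsson, A. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. Math.* **2010**, *172*, 1949–2033.
15. Erdős, P.; Newman, D.J. Bases for sets of integers. *J. Number Theory* **1977**, *9*, 420–425.
16. Narasimhan, G.; Smid, M. *Geometric Spanner Networks*; Cambridge University Press: Cambridge, UK, 2007.
17. Cassels, J.W.S. *An Introduction to the Geometry of Numbers*; Springer: Berlin, Germany, 1959.
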